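# On the impossibility of deciding whether a polynomial is within a given distance of a sum of functions of fewer variables

Claude

*Autonomous unpublished manuscript*

**1. The problems.** Let $z$ be a continuous real function on the closed unit square, let $\|z\|$ be its maximum norm, and put

$$\mu[z]=\inf\|z-f(x)-g(y)\|,$$

where $f$ and $g$ range over all continuous functions. Throughout this paper a *polynomial* has rational coefficients.

Diliberto and Straus [4] showed how to find $\mu[z]$ to within any $\varepsilon>0$. They record in a footnote that The RAND Corporation had asked for something else, namely a method for comparing $\mu[z]$ with a prescribed number $\delta$. They expected this to be impossible because of the case $\mu[z]=\delta$.

If $z$ is known only through approximations, the impossibility is evident. The question has substance when the data are exact, and we take it in the following form.

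*Problem* (I): Given a polynomial $z$ and a rational $\delta$, decide whether $\mu[z]\le\delta$.

We also consider a weaker demand, which calls for no exact comparison.

*Problem* (II): Given polynomials $p,q$ with $\mu[p]\le\delta$, find to within $\varepsilon$ the largest $t$ for which $\mu[p+tq]\le\delta$, assuming that there is one.

There are reasons to expect a solution. Tarski's method [3] decides whether $\|z\|\le\delta$, and it settles the analogue of Problem (I) for approximation by polynomials of a given degree. On a finite grid $\mu[z]$ is a maximal cycle mean and can be found exactly [5]. If $z_{xy}\ge0$, it is determined by the four corner values [12]. For the general theory, including Aumann's proof [1] that the leveling sequence of [4] converges, see [7].

We shall prove that no algorithm solves either problem, even on one fixed line $p+tq$ of polynomials in two variables. We determine which positive numbers occur as the answer to Problem (II): they are exactly the positive limits of computable decreasing sequences of rationals. In $n$ variables, we show that Problem (I) is unsolvable for every system of two or more groups of variables, none contained in another.

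In two variables our results concern the relations $\mu[z]\le\delta$ and $\mu[z]=\delta$. We prove the strict relation $\mu[z]<\delta$ undecidable for sums $f(x)+g(y)+h(w)$ in three variables, and leave it open in two.

**2. The role of the permissible lines.** A closed *permissible line* $l$ is given by numbers $x_1,y_1,\dots,x_n,y_n$ in the unit interval, with $x_{n+1}=x_1$. Its *positive* vertices are $(x_j,y_j)$ and its *negative* vertices are $(x_{j+1},y_j)$. The functional

$$\pi_l[z]=\frac1{2n}\sum_{j=1}^n\bigl(z(x_j,y_j)-z(x_{j+1},y_j)\bigr)$$

vanishes on sums $f+g$ and changes sign when $l$ is reversed. Theorem 1 of [4] states that

$$\mu[z]=\sup_l\pi_l[z].\tag{1}$$

We shall construct a polynomial which, after a sum $f+g$ is subtracted, takes its extreme values $\pm1$ on a prescribed system of ovals. A permissible line with its vertices on these ovals carries out a computation. We then raise the polynomial slightly on one oval and lower it on another, so that such a line collects a *prize* and later pays a *toll*. The ratio of toll to prize is governed by the output of the computation.

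The chief difficulty is that (1) also involves lines which merely pass near the ovals, and these may compute wrongly. We make the prize so small, in terms of the length of the computation, that any deviation large enough to affect the result costs more than the prize.

Several ingredients are borrowed. The coding of counters by prime powers is Minsky's [9]. The simulation of his machines on one real variable by powers and roots is due to Kurganskyy, Potapov and Sancho-Caparrini [8]; see [11] for a recent undecidability theorem on fractional linear maps. These results concern exact orbits. A small bonus is balanced against a penalty in the work [2] on quantum spin chains, and [10] produces a noncomputable critical parameter for a quantum lattice model. The class of numbers in our main theorem also describes the entropies of multidimensional shifts of finite type [6].

**3. The main theorem.** A real number $\tau$ is *right-computable* if the rationals greater than $\tau$ form a recursively enumerable set. Equivalently, $\tau$ is the limit of a computable decreasing sequence of rationals.

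THEOREM 1. *Let $\tau>0$. There exist polynomials $p(x,y)$ and $q(x,y)$ such that*

$$\mu[p+tq]=1\quad(0\le t\le\tau),\qquad \mu[p+tq]>1\quad(t>\tau),\tag{2}$$

*if and only if $\tau$ is right-computable. The degrees of $p$ and $q$ can be bounded independently of $\tau$.*

The condition is necessary. By (1), a rational $t>0$ exceeds $\tau$ exactly when $\pi_l[p+tq]>1$ for some line with rational vertices, and these lines can be enumerated. Since $\mu$ is convex, the same argument applies to every answer to Problem (II). Sufficiency will be proved in Sections 4–6.

THEOREM 2. *There are fixed polynomials $p,q$ such that no algorithm decides, for rational $t\in[0,1]$, whether $\mu[p+tq]\le1$, or whether $\mu[p+tq]=1$. The largest $t$ with $\mu[p+tq]\le1$ is not a computable number. Thus Problems* (I) *and* (II) *are unsolvable.*

*Proof.* Following Specker [13], take a recursively enumerable, nonrecursive set $A$ of positive integers, and put $\tau=1-\sum_{k\in A}4^{-k}$. This number is right-computable. It is not computable, since its approximations would decide membership in $A$. Apply Theorem 1. Either decision procedure would compute $\tau$ by bisection. ∎

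**4. Polynomials with prescribed extremal curves.** A *gate* is a set

$$\{(u,v):u,v\ge0,\ \alpha(u)=\beta(v)\le1\},$$

where $\alpha,\beta$ are polynomials with nonnegative coefficients such that $\alpha(0)<1\le\alpha(1)$ and $\beta(0)<1\le\beta(1)$. It is the graph of an increasing function, by which we shall name it. For positive integers $j,k$, the functions

$$2u,\quad 2u-1,\quad \frac u2,\quad\frac{1+u}2,\quad u^k,\quad u^{1/k},\quad\frac{u^j+u^k}2,\quad u+u^k$$

are gates, each on the part of $[0,1]$ which it maps into $[0,1]$. In particular, $2u$ has domain $[0,\frac12]$ and $2u-1$ has domain $[\frac12,1]$.

A *network* is a finite directed graph with a gate $(\alpha_e,\beta_e)$ on each edge $e$. We require that each edge have two different ends, and that no two edges have the same pair of ends in either order.

A pair $(u,v)$ is an *$\varepsilon$-step* along $e$ if it is within $\varepsilon$, in each coordinate, of a point of the gate. An *$\varepsilon$-walk* is a directed walk with a nonnegative value at each visit to a node, such that consecutive values form $\varepsilon$-steps. It is *exact* if $\varepsilon=0$.

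Give each node $i$ a real *center* $A_i$ and each edge $e$ a real center $B_e$. The $A_i$ are to be more than 4 apart, and so are the $B_e$. An *incidence* is a pair $c=(i,e)$ in which $i$ is an end of $e$. If $i$ is the tail, put $\sigma_c=1$ and $\alpha_c=\alpha_e$. If $i$ is the head, put $\sigma_c=-1$ and $\alpha_c=\beta_e$. Let

$$X_c=x-A_i,\qquad Y_c=y-B_e,\qquad F_c=\alpha_c(X_c^2)+Y_c^2-1 .$$

The real zeros of $F_c$ form an *oval* $O_c$, on which $|X_c|,|Y_c|\le1$. The *box* of $c$ is the square $|X_c|,|Y_c|\le2$. The boxes are disjoint. We work on a square $S$ with rational corners which contains them all; a rational change of scale and origin returns us to the unit square. Put

$$P_\pm=\prod_{\sigma_c=\pm1}F_c^2,\qquad G_c=\prod_{c'\ne c}F_{c'}^2 .$$

An exact step $(u,v)$ along an edge $e$ from $i$ to $j$ gives the points

$$(A_i+\sqrt u,\ y),\quad(A_j+\sqrt v,\ y),\qquad y=B_e+\sqrt{1-\alpha_e(u)},\tag{3}$$

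on the positive and negative ovals of $e$ respectively. An exact closed walk therefore gives a closed permissible line.

A polynomial cannot equal $1$ on one oval and $-1$ on another if the corresponding complex curves meet. We remove this obstruction by using the freedom to subtract $f+g$.

LEMMA 1. *Rational centers can be chosen with the following property. For each pair $\{c,c'\}$ of distinct incidences, $F_c$ and $F_{c'}$ have finitely many common complex zeros, and zeros belonging to different pairs differ in both coordinates.*

*Proof.* The polynomial $1-\alpha_c(X^2)$ has a simple positive zero, so it is not a square. Hence $F_c$ is irreducible over $\mathbb C$. Since the ovals are distinct, the intersections are finite.

Suppose first that the centers are algebraically independent over $\mathbb Q$. Let $\partial$ denote differentiation with respect to one center, extended to the algebraic closure of the field of all centers. Let $(x,y)$ be a common zero of $F_c$ and $F_{c'}$. Its coordinates are algebraic over the centers of $c$ and $c'$. Thus $\partial x=\partial y=0$ if the chosen center belongs to neither incidence.

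Since $X_c$ is algebraic over $\mathbb Q(Y_c)$ and conversely, $\partial X_c$ and $\partial Y_c$ vanish together. The same is true for $c'$. Let the chosen center belong to $c$ but not to $c'$, so that $\partial X_{c'}=\partial x$ and $\partial Y_{c'}=\partial y$. If either $\partial x$ or $\partial y$ vanished, both would. Then $(\partial X_c,\partial Y_c)$ would be $(-1,0)$ or $(0,-1)$, which is impossible.

Consider the set of nodes and edges for whose centers $\partial x\ne0$. It contains those belonging to just one of $c,c'$, and none belonging to neither. This set determines the pair:

- If it has two nodes and two edges, these can be matched into incidences in only one way, since two edges cannot have the same ends.
- If it has two nodes and at most one edge, the pair consists of the two incidences of the edge joining those nodes.
- If it has two edges and at most one node, the pair consists of their incidences at their only common end.

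Hence $x$ determines the pair. So does $y$, by the same reasoning.

The complex values of the centers for which a forbidden coincidence occurs form a constructible set defined over $\mathbb Q$, by Chevalley's theorem. This set omits a point with algebraically independent coordinates, so it lies in a proper algebraic subset. We choose rational centers outside that subset and sufficiently far apart. ∎

LEMMA 2. *With these centers there are a polynomial $z_0$, continuous functions $f(x),g(y)$, and a number $\rho>0$ such that $\zeta=z_0-f-g$ satisfies*

$$\zeta=\sigma_c\ \text{ on }O_c,\qquad 1-\zeta\ge2\rho P_+,\quad 1+\zeta\ge2\rho P_-\ \text{ on }S .$$

*Proof.* For each pair $\Pi=\{c,c'\}$, with $c=(i,e)$ and $c'=(i',e')$, let $J_\Pi$ be the ideal $(F_c^2,F_{c'}^2)$ of $\mathbb Q[x,y]$. By the Nullstellensatz it contains nonzero polynomials $D_\Pi(x)$ and $E_\Pi(y)$ which vanish only at the respective coordinates of its zeros. By Lemma 1 the $D_\Pi$ are pairwise coprime, and so are the $E_\Pi$. In particular the $J_\Pi$ are pairwise comaximal.

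The two equations

$$\varphi_i^\Pi+\psi_e^\Pi+\sigma_c=0,\qquad \varphi_{i'}^\Pi+\psi_{e'}^\Pi+\sigma_{c'}=0$$

have a rational solution, because each contains an unknown absent from the other. By the Chinese remainder theorem, choose polynomials $f_i(x)$ and $g_e(y)$ with

$$f_i\equiv\varphi_i^\Pi\pmod{D_\Pi},\qquad g_e\equiv\psi_e^\Pi\pmod{E_\Pi}$$

for all pairs involving $i$ and $e$ respectively.

Then $f_i+g_e+\sigma_c$ lies in every $J_\Pi$ with $c\in\Pi$. It therefore lies in their product, which is contained in $(F_c^2,G_c)$. Thus it is congruent modulo $F_c^2$ to $N_cG_c$ for some polynomial $N_c$. The polynomial $z_1=\sum_cN_cG_c$ satisfies

$$z_1\equiv f_i+g_e+\sigma_c\pmod{F_c^2}\qquad\text{for every }c=(i,e).$$

Take a continuous $f$ which equals $f_i$ for $|x-A_i|\le2$, and a continuous $g$ which equals $g_e$ for $|y-B_e|\le2$. Put

$$z_*=\frac{P_--P_+}{P_-+P_+}.$$

On the box of $c$, both $z_*-\sigma_c$ and $z_1-f-g-\sigma_c$ are products of $F_c^2$ with a continuous function, and $G_c>0$. Off the ovals, $P_+P_->0$. Consequently

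$$z_*-(z_1-f-g)=P_+P_-Q_*$$

with $Q_*$ continuous on $S$.

For some $\rho>0$ we have $1\mp z_*=2P_\pm/(P_++P_-)\ge4\rho P_\pm$ on $S$. Choose a polynomial $Q$ with $|Q-Q_*|\max(P_+,P_-)\le2\rho$, and let $z_0=z_1+P_+P_-Q$. Then $\zeta=z_*+P_+P_-(Q-Q_*)$ has the required properties. ∎

**5. A universal network.** A *counter program* has $k$ counters holding nonnegative integers, finitely many states, and finitely many instructions leading from state to state. An instruction adds one to a counter, subtracts one from a positive counter, verifies that a counter is zero, or does nothing. More than one instruction may be applicable. A *run on input $N$* starts in the initial state with counters $(N,0,\dots,0)$ and ends in the halting state, which no instruction leaves.

We give each instruction a *factor* $\kappa\in\{1,2,\frac13\}$. The *output* of a run is the product of the factors of its instructions.

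Fix a program with the following property: every recursively enumerable set of numbers $2^i3^{-j}$ $(i,j\ge0)$ is, for some $N$, the set of outputs on input $N$. Such a program first chooses $i$ and $j$, by repeating an addition with factor 2 and an addition with factor $\frac13$. It then applies a universal counter program [9], with factors 1, to $(N,i,j)$.

Let $\ell_1=2,\ell_2,\dots,\ell_k$ be the first $k$ primes, and let $\lambda>2\ell_k$ be a prime. We represent counters $c_1,\dots,c_k$ and a clock $s$ by the *register*

$$n=\ell_1^{c_1}\cdots\ell_k^{c_k}\lambda^s.$$

Each instruction is now to lower the clock by one, and to be inapplicable when the clock is zero. It therefore multiplies $n$ by a fixed rational $r\le\frac12$. Its applicability depends only on $n$ modulo $R=\lambda\ell_1\cdots\ell_k$.

Choose a positive integer $m$ such that, for every instruction,

$$b=m(1-r),\qquad d=b/r,\qquad a=\kappa d$$

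are integers. Add one *closing* instruction from the halting state to a new final state. It is always applicable, and has $r=\kappa=1$ and $a=b=d=m$. In all cases $b\le m$ and $b/a\le\frac32$. Choose an integer $M$ such that

$$2^{M-2m-3}\ge12a\qquad\text{for every instruction.}\tag{4}$$

Each state becomes a node, and each instruction becomes a *block* built as follows. An edge $(u^a+u^{a+b})/2$ leads from the source state to node 0 of a directed cycle. The nodes of this cycle are numbered modulo $aR$, and its edges carry $2u$. For each residue $\nu$ modulo $R$ at which the instruction is applicable, an edge $2u-1$ leads from node $a\nu$ to a common exit node. From there an edge $u^{1/d}$ leads to the target state.

By a *loop* $(\varphi;\psi)$ we mean a directed triangle of edges $\varphi$, entered at one of its nodes, with an edge $\psi$ from each of its nodes to a common exit node. The network consists of the following parts, joined in cyclic order:

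(a) the *input edge*, an identity gate;

(b) a loop $(u^\lambda;u)$;

(c) the *prize edge*, an identity gate;

(d) an edge $u^{1/M}$ and then an edge $u+u^{M+m+1}$, ending at the initial state;

(e) the blocks;

(f) a loop $(2u;\,2u-1)$, entered at the final state;

(g) the *toll edge*, an identity gate;

(h) a loop $(u/2;\,(1+u)/2)$ and then a loop $(u/2;\,u)$, ending at the tail of the input edge.

The value of a walk at a named edge means its value at the tail. Put $u_N=2^{-M2^N}$. An exact walk with value $u_N$ at the input edge reaches the prize edge with the value

$$V=U^M,\qquad\text{where } U=2^{-n_0},\quad n_0=2^N\lambda^s,\tag{5}$$

and it may choose any $s\ge0$.

LEMMA 3. *Let an exact walk have the value* (5) *at the prize edge, and let it next reach the toll edge with the value $W$. Its blocks describe a run on input $N$, followed by the closing instruction. The output $\Theta$ of this run satisfies*

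$$\Theta\ge U^2,\qquad(1+\tfrac12U^m)\,\Theta V\le W\le U^{M-3}.$$

*Conversely, each run on input $N$ is described by such a walk for all large $s$, and $W/V\to\Theta$ as $s\to\infty$.*

*Proof.* Suppose the walk enters a block with the value $2^{-n}(1+\eta)$, where $n$ is a positive integer. Put $h=2^{-bn}$, and assume for the moment that

$$0<\eta\le h^2/(12a).\tag{6}$$

The first edge produces $2^{-an-1}\bigl(1+h(1+\xi)\bigr)$, where

$$\xi=\frac{(1+\eta)^a-1}{h}+(1+\eta)^{a+b}-1 .$$

The part of $\xi$ linear in $\eta$ is

$$\xi_1=\frac{a\eta}{h}\Bigl(1+\bigl(1+\tfrac ba\bigr)h\Bigr)\le\frac h4 .$$

For $j\le a+b$ we have $j\eta\le\xi_1$, and hence $j\eta\le(1+\eta)^j-1\le j\eta(1+\xi_1)$. Thus $\xi_1\le\xi\le\xi_1(1+h/4)$, and in particular $h(1+\xi)\le\frac34$.

After fewer than $an$ doublings the value is at most $\frac7{16}$. After $an$ doublings it lies between $(1+h)/2$ and $\frac78$. The walk must therefore leave the cycle after exactly $an$ doublings. It can do so if and only if the instruction is applicable at $n$.

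It leaves with the value $h(1+\xi)$, and completes the block with the value $2^{-rn}(1+\eta')$, where $\eta'=(1+\xi)^{1/d}-1$. Now $\xi_1(1-\xi_1)/d\le\eta'\le\xi/d$ and $a/d=\kappa$. It follows that

$$\frac{\kappa\eta}{h}\Bigl(1+\frac h2\Bigr)\le\eta'\le\frac{\kappa\eta}{h}(1+4h).\tag{7}$$

We next verify (6) by induction. At the initial state $n=n_0$ and $\eta=U^{M+m}$. Each ordinary block at least halves the register, so at most $1+\log_2n_0\le n_0$ blocks are completed.

For an ordinary block $bn=m(n-rn)$, and for the closing block $bn=mn$. These exponents telescope. The product of the numbers $h$ over the completed blocks is thus at least $U^m$, and it equals $U^m$ after the closing block. Since $\kappa\ge\frac13$ and $\kappa(1+4h)\le6$, inequality (7) gives at every stage

$$U^{M+m+2}\le\eta\le U^{M-3}.\tag{8}$$

Any block entered next has $h\ge U^m$. Hence (4) and (8) imply (6), and the induction proceeds.

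The walk enters (f) with a value $2^{-n}(1+\eta)$. It must double $n-1$ times and leave with the value $\eta$. Multiplying the inequalities (7), we obtain

$$\Theta V\prod(1+h/2)\le W\le\Theta V\prod(1+4h),$$

where the products extend over the blocks passed. Together with (8) and $\Theta\ge3^{-n_0}$, this proves the stated bounds.

A given run can be followed as soon as $s$ is at least its length. As $s\to\infty$, each of its finitely many numbers $h$ tends to zero. ∎

The next lemma shows that the accuracy needed for the whole computation is a fixed power of the value at the prize edge.

LEMMA 4. *There is an integer $L\ge2$, depending only on the network, with the following property. Let an $\varepsilon$-walk lead from the input edge to its first arrival at the toll edge. Suppose its value at the input edge is within $\varepsilon$ of $u_N$. Let $V'$ and $W'$ be its values at the prize and toll edges, and suppose that*

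$$0<V'\le4,\qquad\varepsilon\le(V'/16)^L .$$

*Then, for some output $\Theta$ on input $N$,*

$$W'\ge\Theta V'(1+V'+W').$$

*Proof.* We compare the given walk with the exact walk which starts at $u_N$ and follows the same edges. We have $\varepsilon\le V'/64\le\frac1{16}$ and $u_N\le\frac14$.

After the input edge the two values differ by at most $3\varepsilon$. This bound persists along the edges $u^\lambda$, whose derivative is at most $\frac12$ on $[0,\frac12]$. Hence $|V'-V|\le5\varepsilon$, with $V$ of the form (5). It follows that $V\ge V'/2$ and $\varepsilon\le V^L$.

By the proof of Lemma 3 there is a constant $C_0$, depending only on the network, with two properties. Every value of an exact walk from $V$ up to the toll edge is at least $V^{C_0}$. In the doubling cycles, including that of (f), every such value differs from $\frac12$ by at least $V^{C_0}$. This includes walks which enter an inapplicable block.

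Suppose the walks have proceeded together to a node where the exact value is $\bar u$ and the discrepancy is at most $\delta$, with $\varepsilon\le\delta\le V^{C_0}/4$. The domain of the next gate of the given walk contains a point within $2\delta$ of $\bar u$. If that gate is $2u$ or $2u-1$, its domain therefore contains $\bar u$. The gate $u+u^{M+m+1}$ is met with $\bar u=U\le\frac12$, and the other gates have domain $[0,1]$. So the exact walk can always take the same edge.

The new discrepancy is at most $3\Lambda\delta$, where $\Lambda\ge1$ bounds the derivative of the gate within $2\delta$ of $\bar u$. We may take $\Lambda=2/\bar u$ for a root, and a constant for every other gate.

A block entered with register $n$ uses at most $an+3$ edges, and its root is applied to a value at least $2^{-bn}$. It thus multiplies our bound by at most $2^{Cn}$, where $C$ depends only on the network. The same holds for (f). The sum of all these registers is at most $3n_0$. Parts (c) and (d) contribute a factor of at most a constant times $1/V$.

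The total factor is therefore at most a fixed power of $1/V$. For sufficiently large $L$, the comparison continues as far as the toll edge and gives

$$|V'-V|\le V^4,\qquad|W'-W|\le V^4 .$$

Put $\theta=U^m$. By (4) and Lemma 3, both $V$ and $W$ are at most $\theta/24$, and $\Theta\ge V$. Thus $V'+W'\le\theta/6$, and

$$W'\ge\Theta V\bigl(1+\tfrac\theta2-V^2\bigr)\ge\Theta V(1+V^3)\bigl(1+\tfrac\theta6\bigr)\ge\Theta V'(1+V'+W').\qquad∎$$

**6. Proof of the main theorem.** Apply Lemma 2 to the network of Section 5. Let $c_0,c_1,c_2$ be the positive incidences of the input, prize and toll edges, and let $X_j,Y_j$ be their local coordinates. Then $F_{c_j}=X_j^2+Y_j^2-1$.

Write $G_{c_j}$ in these coordinates, multiply together the four polynomials $G_{c_j}(\pm X_j,\pm Y_j)$, and divide by the value of the product at $(0,1)$. Call the result $H_j$. It is nonnegative, divisible by $G_{c_j}$, and positive on the box of $c_j$. It is a polynomial in $X_j^2$ and $F_{c_j}$, equal to 1 when both vanish. Hence there is a positive integer $C_1$ such that

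$$\max(H_j,1/H_j)\le1+C_1\bigl(X_j^2+|F_{c_j}|\bigr)\qquad\text{on the box of }c_j .\tag{9}$$

Łojasiewicz's inequality [3, Section 2.6] states that, on a compact semialgebraic set, the distance to the nonempty zero set of a polynomial is at most a constant times a positive power of its absolute value. It gives constants $C_2,D\ge1$ such that, for every edge $e$ and all $u,v,w\in[0,4]$,

$$|\alpha_e(u)+w-1|,\ |\beta_e(v)+w-1|\le\omega\le1\ \Longrightarrow\ (u,v)\text{ is a }C_2\omega^{1/D}\text{-step along }e .\tag{10}$$

Fix an integer $K\ge\max(2DL,\,4C_1)$. Nothing so far depends on $\tau$.

Now let $\tau>0$ be right-computable. The numbers $\Theta=2^i3^{-j}$ with $\Theta^K>\tau$ form a recursively enumerable set. Choose $N$ so that they are the outputs on input $N$. Since the numbers $2^i3^{-j}$ are dense in $(0,\infty)$, the infimum of $\Theta^K$ over these outputs is $\tau$. Define

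$$p=z_0-\gamma H_0(X_0^2-u_N)^2-\gamma'H_2X_2^{2K},\qquad q=\gamma'H_1X_1^{2K}.$$

The small positive rationals $\gamma$ and $\gamma'$ will be chosen below, in that order. The degrees are bounded independently of $\tau$. Put $Z=p+tq-f-g$, so that $\mu[Z]=\mu[p+tq]$.

*The lower bounds.* We have $Z=\sigma_c$ on every oval except those of $c_0,c_1,c_2$. The exact walk with value 0 around a triangle in (h) gives, by (3), a line with $\pi_l[Z]=1$. Thus $\mu[Z]\ge1$ for all $t$.

Let $t>\tau$, and choose a run with $\Theta^K<t$. Follow it by an exact walk starting with $u_N$ at the input edge, and form the points (3). At these points $Z$ equals the sign of the vertex, except at the positive vertices of the prize and toll edges. The sum of those two values exceeds 2 by

$$\gamma'\bigl(tH_1V^K-H_2W^K\bigr).$$

As $s\to\infty$, we have $W/V\to\Theta$ by Lemma 3, and $H_1,H_2\to1$ at these vertices by (9). Fix $s$ so large that the excess is positive.

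Continue through (h), halving $j$ times in the first loop and $M2^N-1$ times in the second. The walk returns to the input edge with the value $u_N(1+2^{-j}W)$. Close the line by moving its last vertex horizontally to the abscissa of the first. The resulting change in $Z$ tends to zero as $j\to\infty$. For large $j$ we therefore have $\pi_l[Z]>1$, and so $\mu[Z]>1$.

*The upper bound.* Let $0\le t\le\tau$, and let $l$ be any permissible line in $S$, with $2n$ vertices. At a positive vertex define

$$\text{cost}=\rho P_++\gamma H_0(X_0^2-u_N)^2,\qquad\text{toll}=\gamma'H_2X_2^{2K}.$$

Call a positive vertex *marked* if it lies in the box of $c_1$. Its *prize* is then $\gamma'tH_1X_1^{2K}$; other vertices have prize zero. At a negative vertex define the cost to be $\rho P_-$.

Each $H_j$ is divisible by $P_-$. Outside the box of $c_1$, the function $F_{c_1}$ is bounded away from zero, so there $H_1$ is at most a constant times $P_+$. By Lemma 2, for sufficiently small $\gamma$ and $\gamma'$ we have

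$$1-Z\ge\text{cost}+\text{toll}-\text{prize}\ \text{ at positive vertices},\qquad 1+Z\ge\text{cost}\ \text{ at negative vertices}.$$

Fix such a $\gamma$. Summation gives

$$2n\bigl(1-\pi_l[Z]\bigr)\ge\sum\text{costs}+\sum\text{tolls}-\sum\text{prizes}.\tag{11}$$

We show that the right side is nonnegative if $\gamma'$ is small enough, independently of $l$ and $t$.

Traverse $l$ periodically. The *range* of a marked vertex is the stretch from the preceding marked vertex to the following one, both included. Any vertex lies in the ranges of at most three marked vertices.

Consider first the marked vertices whose range contains a vertex of cost at least three times their prize. The sum of their prizes is at most the sum of all costs.

Consider next any other marked vertex with a positive prize, and let $V'=X_1^2\in(0,4]$ there. Every cost in its range is at most $C\gamma'V'^K$. Here and below, $C$ denotes constants independent of $\gamma'$, $l$ and $t$.

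Outside the positive boxes $P_+$ is bounded away from zero, and outside the negative boxes so is $P_-$. For small $\gamma'$, each vertex of the range therefore lies in the box of an incidence $c$ of its own sign, and satisfies

$$|F_c|\le C(\gamma'V'^K)^{1/2}.\tag{12}$$

In the box of $c_0$ the same bound holds for $|X_0^2-u_N|$.

A positive vertex and the next negative vertex have the same ordinate, so they belong to the same edge. A negative vertex and the next positive vertex have the same abscissa, so they belong to the same node and have the same $X_c^2$. The range thus describes a walk in the network, with values $X_c^2$.

Put $\varepsilon=(V'/16)^L$. Since $K\ge2DL$ and $V'\le4$, it follows from (10) and (12) that this is an $\varepsilon$-walk when $\gamma'$ is small. We may also assume that the right side of (12) is at most $\varepsilon$.

Between two successive passages of the prize edge, a walk passes the toll edge once and then the input edge once. Apply Lemma 4 to the part from the input edge before our marked vertex to the toll edge after it. With $\chi=V'+W'$, we obtain

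$$W'\ge\Theta V'(1+\chi),\qquad\Theta^K>\tau\ge t .$$

By (9) and $\varepsilon\le V'$, both $H_1$ at the marked vertex and $1/H_2$ at the toll vertex are at most $1+2C_1\chi$. Also $(1+\chi)^K\ge(1+2C_1\chi)^2$, because $K\ge4C_1$. Hence

$$H_2W'^K\ \ge\ \frac{\Theta^KV'^K(1+\chi)^K}{1+2C_1\chi}\ \ge\ tV'^K(1+2C_1\chi)\ \ge\ tH_1V'^K .$$

The prize is thus covered by a toll paid before the next marked vertex. Different marked vertices use different tolls.

The right side of (11) is therefore nonnegative, and (1) gives $\mu[Z]\le1$. This proves (2) and completes the proof of Theorem 1. ∎

**7. The n-dimensional case.** Let $T=(T_1,\dots,T_l)$ be a system of subsets of $\{1,\dots,n\}$, none contained in another. For $z$ continuous on the unit cube, let $\mu_T[z]$ be its distance from the sums $f_1+\dots+f_l$, where $f_i$ is a continuous function of the variables in $T_i$.

THEOREM 3. *For a fixed system $T$, there is an algorithm deciding $\mu_T[z]\le\delta$ for all polynomials $z$ and rationals $\delta$ if and only if $l=1$.*

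*Proof.* If $l=1$, then $2\mu_T[z]$ is the largest difference of values of $z$ at two points which agree in the variables of $T_1$. Tarski's method applies.

If $l\ge2$, the union of the $T_i$ is contained in no $T_i$. Choose a minimal subset $J$ of the union with this property. It has at least two elements. Call its variables $x,y,s_1,\dots,s_r$, and rescale the $s_j$ to $[-1,1]$. Given $z(x,y)$, put $\tilde z=z(x,y)s_1\cdots s_r$.

By minimality, $(f(x)+g(y))s_1\cdots s_r$ is an admissible sum. Hence $\mu_T[\tilde z]\le\mu[z]$.

For the reverse inequality, fix the variables outside $J$, multiply by $s_1\cdots s_r$, and average over all $s_j=\pm1$. This operation does not increase norms, and it takes $\tilde z$ to $z$. It annihilates a summand which lacks some $s_j$. Every other summand lacks $x$ or $y$, and becomes a function of one variable. Thus $\mu_T[\tilde z]=\mu[z]$, and Theorem 2 applies. ∎

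With a third summand we can also treat the strict inequality.

THEOREM 4. *No algorithm decides whether the distance of a polynomial $z(x,y,w)$ from the sums $f(x)+g(y)+h(w)$ on the unit cube is less than 1. This remains true for polynomials of a suitable bounded degree.*

*Proof.* Take a deterministic counter program whose halting set is not recursive, and in which some instruction is always applicable until it halts. Use no clock, so that the multipliers $r$ are $\ell_i$, $1/\ell_i$ or 1. Build blocks as in Section 5, with $a=b=1$ and with last gate $u^r$.

An exact walk entering a block with the value $2^{-n}$ must double $n$ times. It can complete the block just when the instruction is applicable, and then has the value $2^{-rn}$. Thus there is an infinite exact walk from the initial state with the value $2^{-2^N}$ if and only if the program does not halt on $N$.

Number the nodes $1,2,\dots$, and code the value $u$ at node $i$ by $2i+u$. Let $w_N$ be the code of the starting position. Each gate used has a polynomial parametrization on $[0,1]$ with strictly increasing coordinates. The exact steps along $e$ are therefore coded by pairs $(\varphi_e(s),\psi_e(s))$, $0\le s\le1$, where $\varphi_e,\psi_e$ are polynomials and $\varphi_e$ is one-to-one on $[0,1]$.

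Form a second network of disjoint directed triangles of identity gates, one triangle for each edge $e$ of the first network and one more denoted by $*$. Attach polynomials $\omega_c(s)$ to the incidences of each triangle as follows.

| Triangle | Positive incidences | Negative incidences |
|---|---|---|
| $e$ | $\varphi_e,\ \varphi_e,\ 0$ | $\psi_e,\ 0,\ 0$ |
| $*$ | $0,\ 0,\ 0$ | $w_N,\ 0,\ 0$ |

Apply Lemma 2 to the second network. Let $I$ be an interval with rational ends containing 0 and all codes. On $S\times I$, which we may rescale to the unit cube, put

$$z=z_0-\gamma\sum_c\sigma_cG_c\bigl(w-\omega_c(X_c^2)\bigr)^2,\qquad Z=z-f-g .$$

The polynomial $G_c$ is divisible by $P_+$ when $\sigma_c=-1$, and by $P_-$ when $\sigma_c=1$. For a small rational $\gamma>0$, independent of $N$, we therefore have

$$1\mp Z\ge\rho P_\pm+\gamma\sum_{\sigma_c=\pm1}G_c\bigl(w-\omega_c(X_c^2)\bigr)^2 .$$

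Thus $\|Z\|=1$. The extreme values are taken exactly on the curves $(x,y)\in O_c$, $w=\omega_c(X_c^2)$, where $Z=\sigma_c$.

By the Hahn–Banach and Riesz theorems, the distance in question equals 1 if and only if there are nonnegative measures $m_c$ on these curves, not all zero, such that all three marginals of $\sum\sigma_cm_c$ vanish. Otherwise the distance is less than 1.

On each oval $X_c^2+Y_c^2=1$. The vanishing of the $x$- and $y$-marginals thus implies that $X_c^2$ has the same distribution under all six measures of a triangle. Call this distribution $\nu_e$, or $\nu_*$. Conversely, any finite nonnegative measures $\nu_e,\nu_*$ on $[0,1]$ lift by (3) to measures $m_c$ for which these two marginals vanish.

Write $|\nu|$ for the mass of $\nu$, $\varphi(\nu)$ for its image under $\varphi$, and $[w]$ for the unit mass at $w$. Since 0 is not a code, the $w$-marginal vanishes just when

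$$2\sum_e\varphi_e(\nu_e)=\sum_e\psi_e(\nu_e)+|\nu_*|\,[w_N],\qquad|\nu_*|=\sum_e|\nu_e| .\tag{13}$$

Suppose there is an infinite exact walk from $w_N$. For $j=1,2,\dots$, put mass $2^{-j}$ at the edge and parameter of its $j$-th step, and take $|\nu_*|=1$. This solves (13).

Conversely, a nonzero solution has $|\nu_*|>0$, so $\sum\varphi_e(\nu_e)$ has an atom at $w_N$. Whenever this measure has an atom at a code $w$, some $\nu_e$ has an atom at a point $s$ with $\varphi_e(s)=w$. By (13), the measure then has an atom at $\psi_e(s)$ too. Repetition gives an infinite exact walk.

The distance is therefore less than 1 if and only if the program halts on $N$. Only the rational number $w_N$ in the definition of $z$ depends on $N$. ∎

**8. Further discussion of the exact problem.** The unsolvability of Problem (I) limits the forms which an extremal line or a best approximation can take.

COROLLARY. *Let $p,q,\tau$ be as in the proof of Theorem 2, and put $z_t=p+tq$.*

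(a) *There is no computable function $B$ on the rationals such that, for every rational $t>\tau$, some line with at most $B(t)$ vertices satisfies $\pi_l[z_t]>1$.*

(b) *For all rational $t<\tau$ sufficiently near $\tau$, the polynomial $z_t$ has no best approximation $f+g$ with semialgebraic $f$ and $g$.*

(c) *If ZFC is consistent, then for all rational $t<\tau$ sufficiently near $\tau$ the true statement $\mu[z_t]\le1$ is not provable in ZFC.*

*Proof.* Tarski's method decides whether a line with a given number of vertices satisfies $\pi_l[z_t]>1$. A bound as in (a) would therefore contradict Theorem 2.

Since $\tau$ is right-computable but not computable, every recursively enumerable set of rationals in $[0,\tau]$ is bounded away from $\tau$.

Consider the rationals $t\ge0$ for which $\|z_t-f-g\|\le1$ with continuous semialgebraic $f,g$. They lie in $[0,\tau]$. They can be enumerated by applying Tarski's method to each possible form of the defining formulas, with the coefficients as unknowns. This proves (b).

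The rationals $t\ge0$ for which ZFC proves $\mu[z_t]\le1$ can also be enumerated. If ZFC is consistent they lie in $[0,\tau]$, since for $t>\tau$ a line with rational vertices refutes the inequality. This proves (c). ∎

We have not estimated the degree in Theorem 1, and we do not know the least degree for which Problem (I) is unsolvable.

There remains the strict inequality in two variables. When $\mu[z]<\delta$, a sufficiently good approximation verifies the fact. When $\mu[z]\ge\delta$ and the supremum in (1) is attained, Tarski's method eventually finds a line which verifies it. A proof that $\mu[z]<\delta$ is undecidable would therefore have to use polynomials which possess no extremal closed line.
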